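# Sparse Codes for Inverse Laplacians and Constrained Spectral Clustering with Any Number of Constraints

Claude

*Autonomous unpublished manuscript*

Fast constrained spectral clustering (CSC) gives each point a sparse code that does not depend on the constraints, and then solves an eigenproblem on the codes. Its existing guarantee needs the number of landmarks to approach the number of points. We prove that accurate sparse codes exist for every connected data graph. If the graph has $n$ vertices, weights in $[1,W]$, and Laplacian $\mathbf L$, there is a real matrix $\mathbf Z$ with $O(\varepsilon^{-5}\log^{19}(nW))$ nonzero entries per column such that $\|\mathbf Z\mathbf b\|^2=(1\pm\varepsilon)\,\mathbf b^T\mathbf L^+\mathbf b$ for all zero-sum vectors $\mathbf b$ simultaneously. The codes of any set of points therefore determine a spectral approximation of the Schur complement onto that set. They also determine all finite CSC eigenvalues, within a factor $1+O(\varepsilon)$, for any constraints on that set. The code size does not depend on the number $c$ of constrained points, whereas a dense projection needs dimension at least $c-1$. With a few more stored numbers per point, and must-link weights at most $W$, a power iteration takes time nearly linear in the number of constraints and polylogarithmic in $nW$. The preprocessing takes polynomial, not linear, time. We also show that $\Omega(\log n)$ nonzero entries per point can be necessary.

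## 1. Introduction

Constrained clustering combines a similarity graph with must-link and cannot-link information. Cucuringu et al. [1] expressed it as a generalized eigenproblem for two Laplacians. The data graph is usually large and fixed, while the constraints touch only part of it and change as a user supplies labels. One would therefore like to compress the graph once, for all future constraints.

Liu, Ye, Wei, and Hu [2] took this approach. Following the landmark method [3], they give each point a sparse code, collect the codes as the columns of a matrix $\mathbf Z$, and look for eigenvectors of the form $\mathbf Z^T\mathbf y$. Their analysis concerns the limit in which every point becomes a landmark. Consistency results for other landmark methods [4, 5] assume a sampling model and have no constraints. This leaves a basic question: can short codes, fixed in advance, preserve the constrained problem on an arbitrary graph?

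The problem depends on the data graph only through the Schur complement of $\mathbf L$ onto the $c$ constrained points. Random projection, the other tool of [2], gives a partial answer. Spielman and Srivastava [6] preserve all effective resistances with $O(\varepsilon^{-2}\log n)$ coordinates per point, and the same projection preserves all Schur complements of order $c$ with $O(\varepsilon^{-2}c\log n)$ coordinates. The linear dependence on $c$ is unavoidable for dense codes, because the Schur complement has rank $c-1$. One can instead approximate the Schur complement once the points are known [7], but this reads the whole graph. Dynamic algorithms [8, 9] maintain a central data structure and do not give short codes for individual points.

Laplacian solvers provide related factorizations. The inverse can be approximated by a chain of logarithmically many sparse matrices [10], and $\mathbf L$ has a sparse approximate Cholesky factor [11, 12]. Multiplying out the chain, or inverting the factor, can give a dense matrix. Sparse factors of the inverse itself are known for elliptic operators in fixed dimension [13], and sparse sketches of its columns give pairwise resistances on expanders [14]. We know of no earlier factor of the inverse with polylogarithmic column sparsity on general graphs.

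**Our Contribution.** Let the data graph be connected, with weights in $[1,W]$, and let $0<\varepsilon\le 1/2$.

(i) We construct a matrix $\mathbf Z$ with $O(\varepsilon^{-5}\log^{19}(nW))$ nonzero entries per column such that
$$(1-\varepsilon)\,\mathbf b^T\mathbf L^+\mathbf b\le\|\mathbf Z\mathbf b\|^2\le(1+\varepsilon)\,\mathbf b^T\mathbf L^+\mathbf b\qquad\text{for all }\mathbf b\perp\mathbf 1. \tag{1}$$
This is our main result (Theorem 8). On a path, $\Omega(\log n)$ entries per column are necessary (Proposition 10).

(ii) As a first step, we turn an ensemble of partitions into a landmark graph. Each point uses polylogarithmically many of its edges, and these edges capture the electrical energy of every demand within a polylogarithmic factor (Theorem 4).

(iii) For any number of constraints, the codes of the constrained points give all finite CSC eigenvalues within a factor $1+O(\varepsilon)$. They also give a nearly optimal embedding, whose value at any other point is read from that point's code (Theorem 11). For must-link weights at most $W$, a power iteration takes time nearly linear in the number of constraints (Theorem 12).

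Unlike the codes of [2], ours have signed entries and are computed from the graph. Their construction takes polynomial time, and we have not optimized the exponents.

Several ingredients are borrowed. The potential in Section 3 is a quadratic, multilevel version of the one used for hop-constrained expander decompositions [15]. Partitions of unity built from padded partitions appear in [16], and routing between consecutive scales by products of weights appears in $\ell_1$ oblivious routing [17]. Section 4 relies on the localization theorem of Schild, Rao, and Srivastava [18], together with entry sampling [19], row sampling [6], and multiplicative weights [20].

Section 2 collects the tools. Section 3 builds the landmark graph, Section 4 builds the codes, and Section 5 applies them to CSC. Section 6 lists open problems.

## 2. Preliminaries

This section fixes the model and states the published results used in the construction. Running times are in the real-number model.

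### 2.1. Constrained Spectral Clustering

Let $G=(V,E,w)$ be a connected graph with $n\ge2$ vertices, $m$ edges, weights in $[1,W]$, and Laplacian $\mathbf L$. Write
$$\mathcal E(\mathbf x)=\mathbf x^T\mathbf L\mathbf x=\sum_{uv\in E}w_{uv}(x_u-x_v)^2 .$$
Let $\mathbf L_{\rm ML}$ and $\mathbf L_{\rm CL}$ be the Laplacians of the must-link and cannot-link graphs. Their weights are nonnegative, and we absorb the trust parameter $\alpha$ of [2] into $\mathbf L_{\rm ML}$. The finite eigenvalues of the CSC problem $(\mathbf L+\mathbf L_{\rm ML})\mathbf x=\lambda\mathbf L_{\rm CL}\mathbf x$ are
$$\lambda_k=\min_{\mathcal X}\ \max_{\mathbf 0\ne\mathbf x\in\mathcal X}\ \frac{\mathbf x^T(\mathbf L+\mathbf L_{\rm ML})\mathbf x}{\mathbf x^T\mathbf L_{\rm CL}\mathbf x},\qquad 1\le k\le\operatorname{rank}\mathbf L_{\rm CL}. \tag{2}$$
Here $\mathcal X$ ranges over the $k$-dimensional subspaces on which the denominator is positive definite.

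### 2.2. Electrical Flows

Let $\mathbb R_0^V$ be the space of zero-sum vectors, and put $\mathcal R(\mathbf b)=\mathbf b^T\mathbf L^+\mathbf b$ for $\mathbf b\in\mathbb R_0^V$. Vectors are extended by zeros when needed. Let $\mathbf B$ be the signed edge–vertex incidence matrix, with row $e$ multiplied by $\sqrt{w_e}$, so that $\mathbf L=\mathbf B^T\mathbf B$. A flow $\phi$ *routes* $\mathbf b$ if its net outflow is $\mathbf b$. The Dirichlet and Thomson principles give
$$\mathcal R(\mathbf b)=\max_{\mathbf x}\big(2\mathbf b^T\mathbf x-\mathcal E(\mathbf x)\big)=\min_{\phi\text{ routes }\mathbf b}\ \sum_e\phi_e^2/w_e. \tag{3}$$
In particular, $(\mathbf b^T\mathbf x)^2\le\mathcal R(\mathbf b)\,\mathcal E(\mathbf x)$.

The *transfer current matrix* $\boldsymbol\Pi=\mathbf B\mathbf L^+\mathbf B^T$ is an orthogonal projection. We write $|\cdot|$ for the entrywise absolute value of a matrix and $\|\cdot\|$ for its spectral norm.

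**Lemma 1** (see [18]). *For every connected graph on $N$ vertices with arbitrary positive weights, $\big\||\boldsymbol\Pi|\big\|=O(\log^2N)$.*

### 2.3. Ensembles of Padded Partitions

**Lemma 2** (see [21, 16]). *There is $\beta=O(\log n)$, $\beta\ge1$, with the following property. For every $n$-point metric, one can sample in polynomial time a partition into clusters of diameter at most $1$ in which each point is padded with probability at least $3/4$. A point is padded if the ball of radius $1/\beta$ around it lies in its cluster.*

Put $\Lambda=\ln(2n)>1$ and $t=\lceil8\Lambda\rceil$, and draw $t$ such partitions independently. By Hoeffding's inequality, with probability at least $1/2$ every point is padded in at least $t/2$ of them. We call such a family a *padded ensemble*.

### 2.4. Random Sampling of Matrices

**Lemma 3** (see [22]). *Let $\mathbf X_i$ be independent, mean-zero random $N\times N$ matrices with $\|\mathbf X_i\|\le R$. Suppose that $\sum\mathbb E\,\mathbf X_i\mathbf X_i^T$ and $\sum\mathbb E\,\mathbf X_i^T\mathbf X_i$ have norm at most $\nu$. Then*
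$$\Pr\Big\{\Big\|\sum\mathbf X_i\Big\|\ge\delta\Big\}\le2N\exp\Big(-\frac{\delta^2/2}{\nu+R\delta/3}\Big).$$

The outcome of every random step below can be checked in polynomial time, so we repeat each step until it succeeds.

## 3. Landmark Graph Framework

This section solves the coding problem within a polylogarithmic factor. We choose a decreasing sequence of metrics, take a padded ensemble in each, and use the clusters as landmarks.

### 3.1. Framework Formulation

Let $J$ be the least positive integer with $2^J\ge2(J+1)nmW$. Then $\log_2n\le J=O(\log(nW))$. For each level $0\le j\le J$ we maintain edge lengths $\ell_j>0$, with shortest-path metric $d_j$. Define
$$A_j(v)=\sum_{e\ni v}w_e\ell_j(e)^2,\qquad N_j(v)=\sum_{u\in V}e^{-d_j(u,v)},\qquad P_j(v,u)=\frac{e^{-d_j(u,v)}}{N_j(v)},$$
$$\omega_j(v,\mathbf x)=\sum_{u:\ d_j(u,v)\le2\Lambda}P_j(v,u)\,(x_u-x_v)^2 .$$
We regard $A_j$ as a measure on $V$. The quantity $\omega_j$ measures how much $\mathbf x$ varies near $v$ at level $j$. Whenever some function varies too much for its energy, Algorithm 1 stretches the metrics along that function.

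> **Algorithm 1: Landmark graph.**
>
> **Input:** the graph $G$. **Output:** a weighted graph $H$ whose nodes include $V$.
>
> (1) Set $\ell_j(e)=(2^{-j}W/w_e)^{1/2}$ for all $j$ and $e$.
>
> (2) While some $j\in\{1,\dots,J\}$ and $\mathbf x$ satisfy $\sum_vA_{j-1}(v)\,\omega_j(v,\mathbf x)>200\Lambda^2\mathcal E(\mathbf x)$, do the following. Scale $\mathbf x$ so that $\mathcal E(\mathbf x)=2^{-j}W/(4\Lambda^2)$. For every $i\le j$ and every edge $uv$, replace $\ell_i(uv)$ by $\big(\ell_i(uv)^2+(x_u-x_v)^2\big)^{1/2}$.
>
> (3) At level $0$ take the partition into singletons. At level $J$ take $\{V\}$. At every other level $j$ take a padded ensemble for $d_j$. Let $t_j\in\{1,t\}$ be the number of partitions at level $j$.
>
> (4) Create one node for each cluster of each partition, and identify the nodes of level $0$ with $V$.
>
> (5) If clusters $C$ at level $j$ and $C'$ at level $j+1$ intersect, join them by a *link* $a$ of level $j$. Put $U_a=C\cap C'$ and $w_a=A_j(U_a)/(4J\kappa\,t_jt_{j+1})$, where $\kappa=6000\Lambda^2$.

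The test in Step (2) asks whether an explicit quadratic form is positive semidefinite, so it takes polynomial time.

### 3.2. Properties of the Framework

**Theorem 4.** *Algorithm 1 runs in expected time polynomial in $n$ and $\log W$. With $r_0=Jt^2=O(J^3)$ and $K=4608\beta^2\kappa J^2=O(J^6)$, its output has the following properties.*

*(a) Each $v\in V$ lies in $U_a$ for at most $r_0$ links $a$.*

*(b) Each $\mathbf x\in\mathbb R^V$ has an extension $\bar{\mathbf x}$ to the nodes of $H$ with $\bar{\mathbf x}^T\mathbf L_H\bar{\mathbf x}\le\mathcal E(\mathbf x)$.*

*(c) There is an explicit link-by-vertex matrix $\mathbf F$, with $\mathbf F(a,v)=0$ unless $v\in U_a$, such that for every $\mathbf b\in\mathbb R_0^V$ the flow $\phi_a=\sqrt{w_a}\,(\mathbf F\mathbf b)_a$ routes $\mathbf b$ in $H$, and*
$$\|\mathbf F\mathbf b\|^2\le K\,\mathcal R(\mathbf b). \tag{4}$$

The proof needs the following description of the final metrics.

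**Lemma 5.** *Step (2) stops after at most $8(J+1)m\Lambda^2$ iterations. At that time $\ell_0\ge\dots\ge\ell_J$, $\ell_0\ge1$, and $d_J$ has diameter at most $1$. Moreover, let $j\ge1$ and let $\mathcal P$ be a partition into clusters of $d_j$-diameter at most $1$. Then for all $\mathbf x$,*
$$\sum_{C\in\mathcal P}\sum_{v\in C}A_{j-1}(v)\,(x_v-\bar x_C)^2\le\kappa\,\mathcal E(\mathbf x), \tag{5}$$
*where $\bar x_C$ is the $A_{j-1}$-weighted mean of $\mathbf x$ on $C$.*

*Proof.* The inequalities $\ell_0\ge\dots\ge\ell_J$ and $w_e\ell_j(e)^2\ge2^{-j}W$ hold initially and are preserved. The second gives $\ell_0\ge1$. Put $h_j=\ln N_j\in[0,\Lambda]$ and $h_{J+1}=0$, and consider the potential
$$\Psi=\sum_{i=0}^J2^i\sum_vA_i(v)\big(\Lambda+h_{i+1}(v)\big)\ge0 .$$
Initially $\Psi\le4(J+1)mW\Lambda$.

Consider one iteration, with level $j$ and scaled vector $\mathbf x$, and mark the new quantities by primes. On every edge,
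$$w_{uv}(x_u-x_v)^2\le\mathcal E(\mathbf x)\le w_{uv}\ell_j(uv)^2/(4\Lambda^2).$$
Hence $\xi:=|x_u-x_v|\le1$ for every pair with $d:=d_j(u,v)\le2\Lambda$. Minkowski's inequality along paths gives $d_j'(u,v)\ge\sqrt{d^2+\xi^2}$, which is at least $d+\xi^2/(5\Lambda)$ for these pairs. No distance decreases. Using $-\ln y\ge1-y$, and $1-e^{-y}\ge y/2$ on $[0,1]$, we get
$$h_j(v)-h_j'(v)=-\ln\sum_uP_j(v,u)\,e^{-(d_j'(u,v)-d_j(u,v))}\ge\frac{\omega_j(v,\mathbf x)}{10\Lambda}.$$
No $h_i$ increases. The total mass of $A_i$ grows by $2\mathcal E(\mathbf x)$ for $i\le j$ and is unchanged for $i>j$. Therefore
$$\Psi'-\Psi\le2^{j+1}\cdot2\mathcal E(\mathbf x)\cdot2\Lambda-\frac{2^{j-1}}{10\Lambda}\sum_vA_{j-1}(v)\,\omega_j(v,\mathbf x)\le-2^{j+1}\Lambda\,\mathcal E(\mathbf x)=-\frac W{2\Lambda}.$$
This bounds the number of iterations.

The term $i=J$ of $\Psi$ now shows that $\sum_ew_e\ell_J(e)^2\le2(J+1)mW2^{-J}\le1/n$. Since $w_e\ge1$, the Cauchy–Schwarz inequality shows that every simple path has $\ell_J$-length at most $1$.

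It remains to prove (5). Suppose $d_j(v,v')\le1$. The points $u$ with $d_j(u,v)\le\Lambda$ carry $P_j(v,\cdot)$-mass at least $1-ne^{-\Lambda}=1/2$. Each of them satisfies $d_j(u,v')\le2\Lambda$ and $P_j(v,u)\le e^2P_j(v',u)$. Multiply the inequality
$$(x_v-x_{v'})^2\le2(x_v-x_u)^2+2(x_{v'}-x_u)^2$$
by $P_j(v,u)$ and sum over these points. As $4e^2<30$, this gives
$$(x_v-x_{v'})^2\le30\big(\omega_j(v,\mathbf x)+\omega_j(v',\mathbf x)\big).$$
Writing $A=A_{j-1}$, we obtain for each $C\in\mathcal P$
$$\sum_{v\in C}A(v)(x_v-\bar x_C)^2=\sum_{v,v'\in C}\frac{A(v)A(v')}{2A(C)}(x_v-x_{v'})^2\le30\sum_{v\in C}A(v)\,\omega_j(v,\mathbf x).$$
Sum over $C$ and use the stopping condition of Step (2). □

*Proof of Theorem 4.* The running time follows from Lemma 5. Each vertex lies in $U_a$ for exactly $t_jt_{j+1}$ links of level $j$, which proves (a).

For (b), give each cluster the value $\bar x_C$ of Lemma 5, with $\bar x_{\{v\}}=x_v$ at level $0$. For a link $a=(C,C')$ and $v\in U_a$,
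$$(\bar x_C-\bar x_{C'})^2\le2(x_v-\bar x_C)^2+2(x_v-\bar x_{C'})^2 .$$
So the links of level $j$ contribute to $4J\kappa\,\bar{\mathbf x}^T\mathbf L_H\bar{\mathbf x}$ at most
$$\frac2{t_j}\sum_{C\text{ at level }j}\ \sum_{v\in C}A_j(v)(x_v-\bar x_C)^2+\frac2{t_{j+1}}\sum_{C'\text{ at level }j+1}\ \sum_{v\in C'}A_j(v)(x_v-\bar x_{C'})^2 .$$
By (5), the second term is at most $2\kappa\mathcal E(\mathbf x)$. The first vanishes for $j=0$, and otherwise obeys the same bound because $A_j\le A_{j-1}$. Summing over the $J$ levels of links proves (b).

For (c), we first build a partition of unity at each level. At levels $0$ and $J$, let $\psi_C$ be the indicator of $C$. At any other level $j$, put
$$\varphi_C(v)=\min\{1,\ \beta\,d_j(v,V\setminus C)\},\qquad\Sigma=\sum_{C\text{ at level }j}\varphi_C,\qquad\psi_C=\varphi_C/\Sigma,$$
with $\varphi_V=1$. Padding gives $\Sigma\ge t/2$. Each $\varphi_C$ is $\beta$-Lipschitz. So is the sum of the $\varphi_C$ over one partition, because its values at points $u,v$ of different clusters both lie in $[0,\beta d_j(u,v)]$. Thus $\Sigma$ is $t\beta$-Lipschitz. At every level, therefore, the functions $\psi_C$ sum to $1$, vanish outside their clusters, and satisfy
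$$0\le\psi_C\le2/t_j,\qquad|\psi_C(u)-\psi_C(v)|\le6\beta\,\ell_j(uv)/t_j\quad(uv\in E). \tag{6}$$

For $a=(C,C')$ define $f_a=\psi_C\psi_{C'}$ and $\mathbf F(a,v)=f_a(v)/\sqrt{w_a}$. Direct all links upward. For fixed $v$, the values $f_a(v)$ form a unit flow from $v$ to the top node, since each intermediate node $C$ receives and sends $\psi_C(v)$. Hence $\phi_a=\sum_vb_vf_a(v)$ routes every $\mathbf b\in\mathbb R_0^V$.

To bound its energy, put $y_a=\phi_a/w_a$ and $\mathbf x=\sum_ay_af_a$. Then
$$\mathbf b^T\mathbf x=\sum_aw_ay_a^2=\|\mathbf F\mathbf b\|^2 .$$
Fix an edge $e=uv$, and let $j$ denote the level of a link $a$. By (6) and $\ell_{j+1}\le\ell_j$,
$$|f_a(u)-f_a(v)|\le\frac{24\beta\,\ell_j(e)}{t_jt_{j+1}} .$$
The left side is zero unless $U_a$ meets $e$, and the numbers $1/(t_jt_{j+1})$ sum to at most $2J$ over such links. By the Cauchy–Schwarz inequality,
$$(x_u-x_v)^2\le1152\beta^2J\sum_{a:\ U_a\cap e\ne\emptyset}\frac{\ell_j(e)^2\,y_a^2}{t_jt_{j+1}} .$$
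Multiply by $w_e$ and sum over the edges. The sum of $w_e\ell_j(e)^2$ over the edges meeting $U_a$ is at most $A_j(U_a)$, so
$$\mathcal E(\mathbf x)\le K\sum_aw_ay_a^2=K\|\mathbf F\mathbf b\|^2 .$$
Finally, $\|\mathbf F\mathbf b\|^4=(\mathbf b^T\mathbf x)^2\le K\,\mathcal R(\mathbf b)\,\|\mathbf F\mathbf b\|^2$, which gives (4). □

## 4. Sparse Codes for the Inverse Laplacian

This section improves the factor $K$ to $1+\varepsilon$. We attach $H$ to $G$ with negligible weights and strengthen it until it carries every demand at negligible cost. The energy $\mathcal R(\mathbf b)$ is then the sum of many small decrements. Each decrement is close to a sum of squares, which Lemma 1 allows us to sparsify.

### 4.1. Algorithm Formulation

The sparsification uses the following fact.

**Lemma 6.** *Let $\mathbf M$ be a symmetric matrix of order $N$ with $\big\||\mathbf M|\big\|\le\zeta$, and let $0<\delta\le\zeta$. One can find in expected polynomial time a matrix $\mathbf T$ with $O(\zeta^2\delta^{-2}\log(2N))$ nonzero entries per column such that $\|\mathbf M-\mathbf T-\mathbf T^T\|\le\delta$.*

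*Proof.* By scaling, assume $\zeta=1$. The positive vector $\boldsymbol\rho=(\mathbf I-|\mathbf M|/2)^{-1}\mathbf 1$ satisfies $|\mathbf M|\boldsymbol\rho\le2\boldsymbol\rho$. Order the indices so that $\boldsymbol\rho$ is nondecreasing. Let $\mathbf T^0$ be the lower triangle of $\mathbf M$ with the diagonal halved, so that $\mathbf M=\mathbf T^0+(\mathbf T^0)^T$.

Form $\mathbf T$ by keeping each entry $(k,i)$ of $\mathbf T^0$ independently with probability $\min\{1,\ h|T^0_{ki}|\rho_k/\rho_i\}$ and dividing it by this probability. Each column keeps at most $2h$ entries in expectation.

An entry that is actually random deviates from its mean by at most $\rho_i/(h\rho_k)\le1/h$. Its variance is at most $|M_{ki}|\rho_i/(h\rho_k)$. These variances sum to at most $2/h$ in each row. The same holds in each column, because $\rho_i/\rho_k\le\rho_k/\rho_i$ for $k\ge i$.

Take $h$ to be a large constant times $\delta^{-2}\log(2N)$. By Lemma 3 and the Chernoff bound, with probability at least $1/2$ we have $\|\mathbf T-\mathbf T^0\|\le\delta/2$ and every column has at most $4h$ nonzero entries. □

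The matrix $\mathbf T^T$ has sparse rows but may have dense columns. To pay for these, we first strengthen the links used by the most points, counted according to a probability vector $\boldsymbol\mu$ on $V$.

Assume $1/n\le\varepsilon\le1/2$ and put $\gamma=\varepsilon/9$. Let $p\le nr_0$ be the number of links, and let $g=\lfloor\log_2p\rfloor+2$. Let $q$ be the least positive integer with $(1+\gamma)^q\ge gqK/\gamma^2$. Define
$$\Theta=\gamma gq,\qquad\Gamma=\gamma(1+\gamma)^q,\qquad\delta=\big(\gamma^3/(\Theta K)\big)^{1/2}.$$
Since $1\le\gamma q=O(\log(gK/\gamma))$, we have
$$1\le\Theta=O(J^2),\qquad\Gamma\ge\Theta K/\gamma^2. \tag{7}$$

> **Algorithm 2: Codes that are sparse on average.**
>
> **Input:** $G$, $H$, $\mathbf F$, and a probability vector $\boldsymbol\mu$ on $V$. **Output:** a family of weighted vectors in $\mathbb R^V$.
>
> (1) Give link $a$ the popularity $\mu_a=1/p+\sum_{v\in U_a}\mu_v$. For $0\le i<g$, let $\mathcal C_i=\{a:2^{-i}<\mu_a\le2^{1-i}\}$ and $\mathcal D_i=\bigcup_{i'\ge i}\mathcal C_{i'}$.
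>
> (2) Set $\theta_a=\gamma$ for every link.
>
> (3) For $i=0,\dots,g-1$, perform the following step $q$ times. Number all the steps $s=0,\dots,gq-1$.
>
> - Let $G_s$ consist of $G$ and all links, with weights $\theta_aw_a$. Let $\boldsymbol\Pi_s$ be its transfer current matrix, and put $\mathbf F_s=\operatorname{diag}(\theta)^{-1/2}\mathbf F$.
> - Apply Lemma 6 to $\boldsymbol\Pi_s$ with accuracy $\delta$, obtaining $\mathbf T_s$.
> - Put $\mathbf Y_s=(\mathbf T_s+\mathbf T_s^T)[\mathcal C_i,\mathcal D_i]\ \mathbf F_s[\mathcal D_i,V]$.
> - Multiply $\theta_a$ by $1+\gamma$ for all $a\in\mathcal C_i$.
>
> (4) Output all rows of all the matrices $\mathbf Y_s$, each with weight $\gamma$.

Square brackets denote submatrices. The classes $\mathcal C_i$ partition the links, because $1/p\le\mu_a\le2$. The logarithm of the size of $G_s$ is $O(J)$. By Lemmas 1 and 6, each column of $\mathbf T_s$ therefore has at most
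$$\sigma=O(J^5\delta^{-2})=O(J^{13}\varepsilon^{-3})$$
nonzero entries.

### 4.2. Theoretical Analysis

**Definition 7** (weighted code). A *weighted code* is a finite family of weights $\eta_i>0$ and vectors $\mathbf y_i\in\mathbb R^V$ such that, for all $\mathbf b\in\mathbb R_0^V$,
$$\Big|\sum_i\eta_i(\mathbf y_i^T\mathbf b)^2-\mathcal R(\mathbf b)\Big|\le8\gamma\,\mathcal R(\mathbf b)\qquad\text{and}\qquad\max_i\,(\mathbf y_i^T\mathbf b)^2\le2\,\mathcal R(\mathbf b).$$
Its *load* at $v$ is the sum of the weights $\eta_i$ with $\mathbf y_i(v)\ne0$.

**Theorem 8.** *Let $G$ be a connected graph on $n\ge2$ vertices with weights in $[1,W]$, and let $0<\varepsilon\le1/2$. There is a matrix $\mathbf Z$ that satisfies (1) and has at most*
$$r=O\big(\varepsilon^{-5}\log^{19}(nW)\big)$$
*nonzero entries in every column. It can be computed in expected time polynomial in $n$ and $\log W$.*

Thus two sparse matrix–vector products apply a $(1\pm\varepsilon)$-approximation of $\mathbf L^+$ on $\mathbb R_0^V$. The main step of the proof is the analysis of Algorithm 2.

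**Lemma 9.** *For every $\boldsymbol\mu$, Algorithm 2 outputs a weighted code. All its loads are at most $\Theta p$, and their $\boldsymbol\mu$-average is at most $r_1=3\Theta\sigma(r_0+1)=O(J^{18}\varepsilon^{-3})$.*

*Proof.* Fix $\mathbf b\in\mathbb R_0^V$ and write $\mathcal R=\mathcal R(\mathbf b)$. Let $\mathbf L_s=\mathbf B_s^T\mathbf B_s$ be the Laplacian of $G_s$, where $G_{gq}$ is the final graph, and put $\mathcal R_s=\mathbf b^T\mathbf L_s^+\mathbf b$.

*Decomposition of the energy.* Since $G_s$ contains $G$, we have $\mathcal R_s\le\mathcal R$. Theorem 4(b) and the first formula in (3) give $\mathcal R_0\ge\mathcal R/(1+\gamma)$. At the end all $\theta_a$ equal $\Gamma$, so Theorem 4(c), the second formula in (3), and (7) give $\mathcal R_{gq}\le K\mathcal R/\Gamma\le\gamma\mathcal R$.

Suppose that step $s$ treats the class $\mathcal C_i$. Let $\mathbf B_*$ consist of the rows of $\mathbf B_s$ in $\mathcal C_i$, and put $\mathbf u_s=\mathbf B_*\mathbf L_s^+\mathbf b$. Then $\|\mathbf u_s\|^2\le\mathcal R_s\le\mathcal R$ and $\mathbf L_{s+1}=\mathbf L_s+\gamma\mathbf B_*^T\mathbf B_*$.

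On zero-sum vectors, the matrix $\mathbf D=\gamma\mathbf L_s^{-1/2}\mathbf B_*^T\mathbf B_*\mathbf L_s^{-1/2}$ satisfies $\mathbf 0\preceq\mathbf D\preceq\gamma\mathbf I$. Hence
$$\mathbf D/(1+\gamma)\preceq\mathbf I-(\mathbf I+\mathbf D)^{-1}\preceq\mathbf D .$$
Evaluating at $\mathbf L_s^{-1/2}\mathbf b$ gives
$$\mathcal R_s-\mathcal R_{s+1}\le\gamma\|\mathbf u_s\|^2\le(1+\gamma)(\mathcal R_s-\mathcal R_{s+1}).$$
Summing over $s$, we obtain
$$(1-2\gamma)\,\mathcal R\le\gamma\sum_s\|\mathbf u_s\|^2\le(1+\gamma)\,\mathcal R. \tag{8}$$

*Approximation.* Theorem 4(c) says that $\mathbf b=\mathbf B_s^T\mathbf F_s\mathbf b$, where $\mathbf F_s\mathbf b$ is extended by zero to the edges of $G$. So $\mathbf u_s$ is the restriction of $\boldsymbol\Pi_s\mathbf F_s\mathbf b$ to $\mathcal C_i$.

The vector $\mathbf Y_s\mathbf b$ differs from $\mathbf u_s$ in two ways. It drops the links outside $\mathcal D_i$, on which $\theta_a=\Gamma$. On the other links, where $\theta_a\ge\gamma$, it changes $\boldsymbol\Pi_s$ by at most $\delta$ in norm. Using $\|\boldsymbol\Pi_s\|=1$, (4), and (7), we get
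$$\|\mathbf Y_s\mathbf b-\mathbf u_s\|\le\big(\Gamma^{-1/2}+\delta\gamma^{-1/2}\big)\sqrt{K\mathcal R}\le2\gamma\sqrt{\mathcal R/\Theta}. \tag{9}$$
In particular, $\|\mathbf Y_s\mathbf b\|^2\le(1+2\gamma)^2\mathcal R\le2\mathcal R$. There are $\Theta/\gamma$ steps, so (8), (9), and the triangle inequality give
$$(1-4\gamma)\sqrt{\mathcal R}\le\Big(\gamma\sum_s\|\mathbf Y_s\mathbf b\|^2\Big)^{1/2}\le(1+3\gamma)\sqrt{\mathcal R}.$$
Both conditions of Definition 7 follow.

*Loads.* Each $\mathbf Y_s$ has at most $p$ rows, so every load is at most $\Theta p$. If $\mathbf Y_s(a',v)\ne0$, then $v\in U_a$ for some $a\in\mathcal D_i$ with $\mathbf T_s(a',a)\ne0$ or $\mathbf T_s(a,a')\ne0$. Writing nnz for the number of nonzero entries, we have
$$\sum_v\mu_v\operatorname{nnz}(\mathbf Y_s\mathbf e_v)\le\sum_{\substack{a'\in\mathcal C_i,\ a\in\mathcal D_i\\ \mathbf T_s(a',a)\ne0}}\mu_a+\sum_{\substack{a'\in\mathcal C_i,\ a\in\mathcal D_i\\ \mathbf T_s(a,a')\ne0}}\mu_a .$$
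In the first sum each $a$ occurs at most $\sigma$ times. In the second, each $a'$ occurs at most $\sigma$ times, and the order of the classes ensures that $\mu_a\le2\mu_{a'}$. By Theorem 4(a), the total is at most $3\sigma\sum_a\mu_a\le3\sigma(r_0+1)$. Multiplying by $\gamma$ and summing over the steps gives $r_1$. □

*Proof of Theorem 8.* If $\varepsilon<1/n$, any $n\times n$ matrix with $\mathbf Z^T\mathbf Z=\mathbf L^+$ will do. Otherwise we first balance the loads and then sample.

Put $D=\Theta p$ and run Algorithm 2 for $R=\lceil D\ln n\rceil$ rounds. In each round, take $\mu_v$ proportional to $\exp(\Delta_v/D)$, where $\Delta_v$ is the total load at $v$ in the earlier rounds. Since $e^y\le1+2y$ on $[0,1]$, Lemma 9 shows that a round multiplies $\sum_v\exp(\Delta_v/D)$ by at most $1+2r_1/D$. At the end, therefore,
$$\Delta_v\le D\ln n+2Rr_1\qquad\text{for every }v.$$
Merge the $R$ outputs and divide all weights by $R$. The result is a weighted code $(\eta_i,\mathbf y_i)$ whose loads are all at most $1+2r_1$.

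Keep each $i$ independently with probability $\pi_i=\min\{1,\tau\eta_i\}$, and let the kept vectors $\sqrt{\eta_i/\pi_i}\,\mathbf y_i$ be the rows of $\mathbf Z$. Put $\hat{\mathbf y}_i=\mathbf L^{1/2}\mathbf y_i$. By Definition 7, $\|\hat{\mathbf y}_i\|^2\le2$, and $\sum_i\eta_i\hat{\mathbf y}_i\hat{\mathbf y}_i^T$ is within $8\gamma$ of the identity on $\mathbb R_0^V$.

This sum is the mean of $\mathbf L^{1/2}\mathbf Z^T\mathbf Z\mathbf L^{1/2}$. The centered summands have norm at most $2/\tau$, and their variance parameter is at most $4/\tau$. Take $\tau$ to be a large constant times $\gamma^{-2}\Lambda$. By Lemma 3, the deviation from the mean is at most $\gamma$ with probability at least $3/4$. This gives (1), because $9\gamma=\varepsilon$.

Each column has at most $\tau(1+2r_1)$ nonzero entries in expectation. By the Chernoff bound, with probability at least $3/4$ no column has more than twice this number, which is $O(J^{19}\varepsilon^{-5})$. □

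### 4.3. A Lower Bound

The experiments of [2] use three nonzero entries per point. For the guarantee (1), no constant suffices.

**Proposition 10.** *Let $G$ be the unweighted path on $n$ vertices. If $\mathbf Z$ satisfies (1) with $\varepsilon\le1/2$, then $\operatorname{nnz}(\mathbf Z)\ge n\ln n/(3\pi)$.*

*Proof.* Let $\mathbf z$ be a row with $s$ nonzero entries. By (1), $\mathcal E(\mathbf z)\le\|\mathbf Z\mathbf L^{1/2}\|^2\le3/2$.

If $s<n$, every vertex is within $s$ steps of a zero of $\mathbf z$, so $\|\mathbf z\|^2\le s^2\mathcal E(\mathbf z)$. If $s=n$, the same bound holds for $\mathbf z-z_1\mathbf 1$. In both cases the Cauchy–Schwarz inequality gives $\mathbf z^T\mathbf L^{1/2}\mathbf z\le s\,\mathcal E(\mathbf z)\le3s/2$.

The nonzero eigenvalues of $\mathbf L$ are $\nu_k=4\sin^2(\pi k/(2n))\le(\pi k/n)^2$ for $1\le k<n$. Summing over the rows and applying (1) to the eigenvectors, we get
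$$\tfrac32\operatorname{nnz}(\mathbf Z)\ge\operatorname{tr}\big(\mathbf L^{1/2}\mathbf Z^T\mathbf Z\big)\ge\tfrac12\sum_{k=1}^{n-1}\nu_k^{-1/2}\ge\frac{n\ln n}{2\pi}.\qquad\square$$

## 5. Constrained Spectral Clustering from the Codes

In this section, $\mathbf Z$ is the matrix of Theorem 8, and the constraints may be chosen after seeing it. Let $Q$ be any set of $c\ge2$ points that contains the endpoints of all constraints. We regard $\mathbf L_{\rm ML}$ and $\mathbf L_{\rm CL}$ also as matrices on $Q$.

### 5.1. Accuracy

Let $\mathbf Z_Q$ consist of the columns of $\mathbf Z$ in $Q$, and let $\mathbf P$ be the orthogonal projection of $\mathbb R^Q$ onto $\mathbb R_0^Q$. Define
$$\mathbf M=\mathbf P\mathbf Z_Q^T\mathbf Z_Q\mathbf P,\qquad\widetilde{\mathbf S}=\mathbf M^+ .$$
We solve the reduced problem and lift its solutions as follows:
$$(\widetilde{\mathbf S}+\mathbf L_{\rm ML})\,\mathbf y=\tilde\lambda\,\mathbf L_{\rm CL}\,\mathbf y,\qquad\mathbf x=\mathbf Z^T\big(\mathbf Z_Q\widetilde{\mathbf S}\mathbf y\big). \tag{10}$$
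The reduced problem uses only the codes of $Q$. Once $\mathbf Z_Q\widetilde{\mathbf S}\mathbf y$ is known, each coordinate $x_v$ is an inner product with the code of $v$ and has at most $r$ terms.

The Schur complement $\mathbf S$ of $\mathbf L$ onto $Q$ is characterized by $\mathbf y^T\mathbf S\mathbf y=\min\{\mathcal E(\mathbf x):\mathbf x|_Q=\mathbf y\}$.

**Theorem 11.** *For every $Q$, all constraint graphs on $Q$, and every $k\le\operatorname{rank}\mathbf L_{\rm CL}$, the following hold.*

*(a) $(1+\varepsilon)^{-1}\mathbf S\preceq\widetilde{\mathbf S}\preceq(1-\varepsilon)^{-1}\mathbf S$.*

*(b) $(1+\varepsilon)^{-1}\lambda_k\le\tilde\lambda_k\le(1-\varepsilon)^{-1}\lambda_k$.*

*(c) The lifts of the first $k$ nontrivial eigenvectors in (10) span a feasible subspace for (2) whose objective value is at most $\frac{1+\varepsilon}{1-\varepsilon}\lambda_k$.*

*Proof.* By (3), $\mathbf b^T\mathbf S^+\mathbf b=\mathcal R(\mathbf b)$ for $\mathbf b\in\mathbb R_0^Q$. So (1) gives $(1-\varepsilon)\mathbf S^+\preceq\mathbf M\preceq(1+\varepsilon)\mathbf S^+$, and inverting on $\mathbb R_0^Q$ proves (a).

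The constraint terms in (2) depend only on $\mathbf x|_Q$. Restriction to $Q$ is injective on every feasible subspace, and the extension of minimum energy is linear. Hence replacing $\mathbf L$ by $\mathbf S$ in (2) leaves $\lambda_k$ unchanged, and (b) follows from (a).

The lift of $\mathbf y$ satisfies $\mathbf P(\mathbf x|_Q)=\mathbf M\widetilde{\mathbf S}\mathbf y=\mathbf P\mathbf y$. It thus agrees with $\mathbf y$ on $Q$ up to a constant, so both constraint terms are unchanged. Also,
$$\mathcal E(\mathbf x)\le\|\mathbf L^{1/2}\mathbf Z^T\|^2\,\|\mathbf Z_Q\widetilde{\mathbf S}\mathbf y\|^2\le(1+\varepsilon)\,\mathbf y^T\widetilde{\mathbf S}\mathbf y .$$
The lifted subspace is therefore feasible and has value at most $(1+\varepsilon)\tilde\lambda_k$. Now (c) follows from (b). □

### 5.2. Running Time

A power iteration for (10) consists of one product with $\mathbf L_{\rm CL}$ and one linear system in $\mathbf A=\widetilde{\mathbf S}+\mathbf L_{\rm ML}$. The landmark graph supplies a preconditioner for this system.

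**Theorem 12.** *Suppose that each point $v$ also stores the at most $r_0$ links with $v\in U_a$. Suppose that there are $m_{\rm ML}$ must-link edges, each of weight at most $W$. Given $\mathbf b\in\mathbb R_0^Q$ and $0<\eta<1/2$, one can compute $\mathbf A^+\mathbf b$ with relative error $\eta$ in the $\mathbf A$-norm in expected time*
$$(c+m_{\rm ML})\,\varepsilon^{-5}\log^{O(1)}(nW/\eta),$$
*using only the constraints and the data stored at $Q$.*

*Proof.* The links stored at $Q$ form a connected graph $H_Q$ with at most $cr_0$ edges. Let $\mathbf S_0$ be its Schur complement onto $Q$. Theorem 4(b) gives $\mathbf S_0\preceq\mathbf S$. For demands on $Q$, the flow of Theorem 4(c) stays in $H_Q$, so $\mathbf S_0^+\preceq K\mathbf S^+$. With Theorem 11(a), this gives
$$\tfrac23\mathbf S_0\preceq\widetilde{\mathbf S}\preceq2K\,\mathbf S_0. \tag{11}$$
A product with $\mathbf S_0$ takes one solve in a principal submatrix of the Laplacian of $H_Q$. A product with $(\mathbf S_0+\mathbf L_{\rm ML})^+$ takes one Laplacian solve in $H_Q$ with the must-link edges added. Such diagonally dominant systems can be solved in expected nearly linear time, with logarithmic dependence on the accuracy [23]. A product with $\mathbf M$ takes $O(cr)$ arithmetic operations.

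If $\mathbf N\preceq\mathbf X\preceq3K\mathbf N$, the Richardson iteration
$$\mathbf y\leftarrow\mathbf y+(3K)^{-1}\mathbf N^+(\mathbf b-\mathbf X\mathbf y)$$
contracts the error in the $\mathbf X$-norm by a factor $1-1/(3K)$. By (11), we may use it with $\mathbf X=\mathbf M$ and $\mathbf N=\mathbf S_0^+/(2K)$ to multiply by $\widetilde{\mathbf S}$. With this as an inner loop, we use it again with $\mathbf X=\mathbf A$ and $\mathbf N=\frac23(\mathbf S_0+\mathbf L_{\rm ML})$.

The bounds on $\ell_j$ and $\Psi$ in the proof of Lemma 5 place all link weights between $(nW)^{-O(1)}$ and $(nW)^{O(1)}$. The same then holds for the nonzero eigenvalues of every matrix inverted above. Errors in a contraction accumulate at most additively, so it suffices to compute all inner products with these matrices to accuracy $(\eta/(nW))^{O(1)}$. Each loop has $O(K\log(nW/\eta))$ iterations, which gives the stated time. □

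## 6. Conclusion

The inverse Laplacian of every connected graph with weights in $[1,W]$ is, within a factor $1\pm\varepsilon$ on zero-sum vectors, the Gram matrix of codes with $\operatorname{poly}(\log(nW)/\varepsilon)$ nonzero entries each. One such encoding serves all later CSC problems on the graph, whatever the number of constraints. The result is theoretical, and the present constants are too large for practical use.

Three questions remain. The first is whether the codes can be built in nearly linear time. The second is whether the dependence on $W$ can be removed. The third is whether $O(\varepsilon^{-2}\log n)$ nonzero entries per point suffice, which would match Proposition 10 for fixed $\varepsilon$.

## References

[1] M. Cucuringu, I. Koutis, S. Chawla, G. L. Miller, and R. Peng, "Simple and scalable constrained clustering: a generalized spectral method," in *Proceedings of AISTATS*, pp. 445–454, 2016.

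[2] W. Liu, M. Ye, J. Wei, and X. Hu, "Fast constrained spectral clustering and cluster ensemble with random projection," *Computational Intelligence and Neuroscience*, vol. 2017, Article ID 2658707, 2017.

[3] X. Chen and D. Cai, "Large scale spectral clustering with landmark-based representation," in *Proceedings of AAAI*, pp. 313–318, 2011.

[4] H.-L. de Kergorlay and D. J. Higham, "Consistency of anchor-based spectral clustering," arXiv:2006.13984, 2020.

[5] C. Shen and H.-T. Wu, "Scalability and robustness of spectral embedding: landmark diffusion is all you need," arXiv:2001.00801, 2020.

[6] D. A. Spielman and N. Srivastava, "Graph sparsification by effective resistances," *SIAM Journal on Computing*, vol. 40, no. 6, 2011.

[7] D. Durfee, R. Kyng, J. Peebles, A. B. Rao, and S. Sachdeva, "Sampling random spanning trees faster than matrix multiplication," in *Proceedings of STOC*, 2017.

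[8] D. Durfee, Y. Gao, G. Goranci, and R. Peng, "Fully dynamic spectral vertex sparsifiers and applications," in *Proceedings of STOC*, 2019.

[9] G. Goranci, R. Kyng, M. Probst Gutenberg, Y. Zhao, and G. Zöcklein, "Partially-dynamic all-pairs maxflow and effective resistance via stable sparsifiers," arXiv:2608.26037, 2026.

[10] R. Peng and D. A. Spielman, "An efficient parallel solver for SDD linear systems," in *Proceedings of STOC*, 2014.

[11] R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva, and D. A. Spielman, "Sparsified Cholesky and multigrid solvers for connection Laplacians," in *Proceedings of STOC*, 2016.

[12] R. Kyng and S. Sachdeva, "Approximate Gaussian elimination for Laplacians: fast, sparse, and simple," in *Proceedings of FOCS*, 2016.

[13] F. Schäfer, T. J. Sullivan, and H. Owhadi, "Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity," *Multiscale Modeling & Simulation*, vol. 19, no. 2, 2021.

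[14] L. Li and S. Sachdeva, "A new approach to estimating effective resistances and counting spanning trees in expander graphs," in *Proceedings of SODA*, 2023.

[15] B. Haeupler, H. Räcke, and M. Ghaffari, "Hop-constrained expander decompositions, oblivious routing, and distributed universal optimality," in *Proceedings of STOC*, 2022.

[16] J. R. Lee and A. Naor, "Extending Lipschitz functions via random metric partitions," *Inventiones Mathematicae*, vol. 160, 2005.

[17] V. Rozhoň, C. Grunau, B. Haeupler, G. Zuzic, and J. Li, "Undirected (1+ε)-shortest paths via minor-aggregates: near-optimal deterministic parallel and distributed algorithms," in *Proceedings of STOC*, 2022.

[18] A. Schild, S. Rao, and N. Srivastava, "Localization of electrical flows," in *Proceedings of SODA*, 2018.

[19] D. Achlioptas and F. McSherry, "Fast computation of low-rank matrix approximations," *Journal of the ACM*, vol. 54, no. 2, 2007.

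[20] S. Arora, E. Hazan, and S. Kale, "The multiplicative weights update method: a meta-algorithm and applications," *Theory of Computing*, vol. 8, 2012.

[21] Y. Bartal, "Probabilistic approximation of metric spaces and its algorithmic applications," in *Proceedings of FOCS*, 1996.

[22] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, vol. 12, no. 4, 2012.

[23] D. A. Spielman and S.-H. Teng, "Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems," *SIAM Journal on Matrix Analysis and Applications*, vol. 35, no. 3, 2014.
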